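# The Price of Being IS-Free: Tight Sample Complexity of Policy Gradient Algorithms with General Parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples a policy gradient algorithm needs to find an $\epsilon$-optimal policy in a discounted Markov Decision Process if it uses neither importance sampling (IS) nor Hessians. Such an algorithm evaluates the policy and its score once per visited state. Consider a smooth policy class with $d$ parameters and bounded natural gradients. If its exploratory Fisher matrix has smallest eigenvalue $\mu_F\gtrsim\epsilon^2$, the answer is $\tilde\Theta(d\mu_F^{-1}\epsilon^{-2})$. Without an eigenvalue bound, it is $\tilde\Theta(\min\{d\epsilon^{-4},\epsilon^{-6}\})$. The lower bounds apply to all adaptive randomized algorithms of this kind, as soon as $d$ exceeds an arbitrarily small power of $1/\epsilon$. They hold on two-action problems with full coverage and an approximation error far below the target accuracy. With IS, the same problems can be solved from $\tilde{\mathcal O}(d\epsilon^{-2})$ samples. Thus, without an eigenvalue bound, no IS-free and Hessian-free algorithm attains the $\epsilon^{-2}$ rate, even with a polynomial loss in $d$.

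## 1 Introduction

Policy gradient (PG) algorithms train a policy $\pi_\theta$, $\theta\in\mathbb R^d$, from sampled experience. They differ in how much they extract from a sample. REINFORCE and the natural policy gradient (NPG) evaluate the score only at the parameter that generated the sample. PPO and variance-reduced methods evaluate the same sample again at other parameters, using importance sampling (IS). Hessian-aided methods obtain similar information from second derivatives.

For global optimality, this extra information has appeared to be unnecessary. Mondal and Aggarwal (2024) proved that their IS-free and Hessian-free algorithm, ANPG, needs only $\mathcal O(\epsilon^{-2})$ samples. Two issues keep that result from settling the matter.

First, its constant contains the factor $d\mu_F^{-5}$, where $\mu_F$ bounds the Fisher eigenvalues from below. For bounded scores, $\mu_F$ is always $\mathcal O(1/d)$. Second, its assumptions, which are shared by a long line of work, were recently shown to imply that *every* policy in the class already meets the guarantee (arXiv:2612.38297).

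The exploratory framework of Agarwal et al. (2021) avoids this defect and needs no eigenvalue bound. There, however, the standard guarantee for sample-based NPG is $\mathcal O(\epsilon^{-6})$, far above the tabular lower bound $\Omega(\epsilon^{-2})$. We therefore ask:

> **Can an IS-free and Hessian-free algorithm find an $\epsilon$-optimal policy from $\mathrm{poly}(d)\,\epsilon^{-2}$ samples? If not, what is the best rate, and how does it depend on $\mu_F$?**

| Result | With $\mu_F>0$ | No eigenvalue bound | Hessian-free | IS-free |
|---|---|---|---|---|
| NPG (Agarwal et al., 2021) | – | $\mathcal O(\epsilon^{-6})$ | Yes | Yes |
| NPG (Liu et al., 2020)† | $\mathrm{poly}(\mu_F^{-1})\,\epsilon^{-3}$ | – | Yes | Yes |
| HARPG (Fatkhullin et al., 2023)† | $\mathrm{poly}(\mu_F^{-1})\,\tilde{\mathcal O}(\epsilon^{-2})$ | – | No | Yes |
| ANPG (Mondal and Aggarwal, 2024)† | $\mathcal O(d\mu_F^{-5}\epsilon^{-2})$ | – | Yes | Yes |
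| **Upper bound (this work)** | $\tilde{\mathcal O}(d\mu_F^{-1}\epsilon^{-2})$ | $\mathcal O(\min\{d\epsilon^{-4},\epsilon^{-6}\})$ | Yes | Yes |
| **Lower bound (this work)** | $\tilde\Omega(d\mu_F^{-1}\epsilon^{-2})$ | $\tilde\Omega(\min\{d\epsilon^{-4},\epsilon^{-6}\})$ | Yes | Yes |
| IS, on our hard instances | $\tilde{\mathcal O}(d\epsilon^{-2})$ | $\tilde{\mathcal O}(d\epsilon^{-2})$ | Yes | No |

*Table 1: Samples needed for global optimality. Rows marked † use the on-policy Fisher matrix. Corollary 1 gives the parameter ranges for our bounds.*

### 1.1 Our Contributions and Challenges

We answer the first question negatively and settle the second up to logarithmic factors.

- Every IS-free and Hessian-free algorithm needs $\tilde\Omega(d\mu_F^{-1}\epsilon^{-2})$ samples (Theorem 2). This is our main result. It gives $\tilde\Omega(d^2\epsilon^{-2})$ even when $\mu_F$ is nearly as large as possible.
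- Without an eigenvalue bound, the cost is $\tilde\Omega(\min\{d\epsilon^{-4},\epsilon^{-6}\})$. In particular, the dimension-free exponent 6 cannot be improved within this class.
- NPG with a short inner loop matches both bounds (Theorem 1). IS beats them on the hard instances by a factor of $\mu_F^{-1}$ or $\epsilon^{-2}$, respectively (Proposition 1).

Lower bounds from stochastic optimization do not transfer directly, because a PG algorithm sees more than a noisy gradient. It observes the scores, the action probabilities and the reward separately. Compatible function approximation also forces some direction of the score to be almost equal to the advantage. Correlations within the score, or between the score and the policy, may then reveal that direction without any reward.

We build a policy class whose logit is a Gaussian process in $\theta$. Improving the policy requires finding about $1/\mu_F$ hidden directions in sequence. Each direction is switched on by a rotation that leaves the joint law of the logit and its gradient *exactly* independent of that direction. Only rewards can reveal it, at a cost of order $d/\epsilon^2$ samples. We preserve compatibility by splitting the reward into components and switching them one at a time. Finally, a nested construction fits far more than $d$ stages into $d$ dimensions.

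### 1.2 Related Works

- **Global optimality.** Liu et al. (2020), Fatkhullin et al. (2023), and Mondal and Aggarwal (2024) assume on-policy Fisher non-degeneracy. We perform the compatible regression under an exploratory distribution, as in Agarwal et al. (2021) and arXiv:2612.38297. Our upper bound is the easy half of the paper. It rests on the observation of Mondal and Aggarwal that only the *bias* of the natural gradient estimate enters at first order. Log-linear policies admit $\tilde{\mathcal O}(\epsilon^{-2})$ rates under covariance assumptions (Yuan et al., 2023). Our hard classes are nonlinear.

- **Stationary points.** Arjevani et al. (2023) prove $\epsilon^{-4}$ and $\epsilon^{-3}$ lower bounds for general and mean-squared smooth stochastic oracles. Paczolay et al. (2026) and Cesani et al. (2026) study the optimality of variance-reduced PG. Montenegro et al. (2026) show that reusing trajectories speeds up convergence to stationarity. We are not aware of an earlier separation between these algorithm classes for global optimality under compatible approximation.

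- **Proof techniques.** Hidden orthonormal chains and soft projections come from Woodworth and Srebro (2016) and Carmon et al. (2020). Low-dimensional lower bounds for stationary points go back to Vavasis (1993); see also Bubeck and Mikulincer (2020). Our rotation uses the classical flat embedding of a torus in $\mathbb R^4$.

## 2 Problem Formulation

Let $(\mathcal S,\mathcal A,r,P,\gamma,\rho)$ be a discounted Markov Decision Process (MDP) with finitely many actions. Rewards are random, lie in $[0,1]$, and have mean $r(s,a)$. For a policy $\pi$, let $A^\pi=Q^\pi-V^\pi$ be its advantage function and $d^\pi_\rho$ its normalized discounted state occupancy.

Let $J(\theta)=\mathbf E_{s\sim\rho}V^{\pi_\theta}(s)$. Fix an optimal policy $\pi^*$, with value $J^*$ and state-action occupancy $\nu^*$. The score is $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$. An *instance* is an MDP together with a policy class.

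**Definition 1.** An algorithm is *IS-free and Hessian-free* if it accesses the instance only through steps of the following form.

1. It selects a parameter $\theta$.
2. It receives $\pi_\theta(a|s)$ and $\psi_\theta(s,a)$ for the current state $s$ and every action $a$.
3. It plays any action, receives the reward, and either moves to the next state or restarts from $\rho$.

Each step counts as one sample. At the end, the algorithm outputs a parameter $\hat\theta$.

Memory, computation, randomization and the choice of parameters are unrestricted. The definition covers vanilla PG, momentum methods such as N-PG-IGT, NPG and ANPG. As usual in oracle lower bounds, the policy class is a black box, and states are seen only through it. The definition excludes evaluating a stored state at a second parameter, whether by IS or by another form of replay.

Let $\nu_\theta=d^{\pi_\theta}_\rho\times\mathrm{Unif}(\mathcal A)$, and define
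$$
L_\nu(\omega,\theta)=\mathbf E_{\nu}\Big[\Big(\frac{A^{\pi_\theta}}{1-\gamma}-\omega^\top\psi_\theta\Big)^2\Big],\qquad F(\theta)=\mathbf E_{\nu_\theta}[\psi_\theta\psi_\theta^\top].
$$
The exploratory natural gradient $\omega^*_\theta$ is the minimum-norm minimizer of $L_{\nu_\theta}(\cdot,\theta)$.

## 3 Algorithm

We use the sampler of Agarwal et al. (2021), with a uniform final action. Call $T$ geometric if $\Pr(T=t)=(1-\gamma)\gamma^t$ for $t\ge0$.

Run $\pi_\theta$ for a geometric time to reach a state $s$, draw $a$ uniformly, and toss a fair coin. On heads, play $a$ and then follow $\pi_\theta$. On tails, follow $\pi_\theta$ throughout. For an independent geometric $T$, let $\hat A$ be twice the sum of the next $T+1$ rewards, negated on tails. This takes $\mathcal O(1/(1-\gamma))$ samples in expectation, and
$$
(s,a)\sim\nu_\theta,\qquad \mathbf E[\hat A\,|\,s,a]=A^{\pi_\theta}(s,a),\qquad \mathbf E[\hat A^2\,|\,s,a]\le 8(1-\gamma)^{-2}.\tag{1}
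$$

**Algorithm 1 (NPG with a short inner loop).** The inputs are $\theta_0,K,H,\eta$ and the score bound $G$.

1. For $k=0,\dots,K-1$:
   - Set $\mathbf x_0=0$.
   - For $h=0,\dots,H-1$, draw $(s,a,\hat A)$ at $\theta_k$, put $\psi=\psi_{\theta_k}(s,a)$, and set
   $$\mathbf x_{h+1}=\mathbf x_h-G^{-2}\big(\psi^\top\mathbf x_h-\hat A/(1-\gamma)\big)\psi .$$
   - Set $\omega_k=\mathbf x_H$ and $\theta_{k+1}=\theta_k+\eta\omega_k$.
2. Output $\hat\theta$ uniformly from $\{\theta_0,\dots,\theta_{K-1}\}$.

The inner loop runs only until its bias is small. Its variance can remain large, because the outer loop averages it out.

## 4 Sample Complexity Analysis

The following assumptions are imposed for all $\theta\in\mathbb R^d$.

**Assumption 1.** For all $(s,a)$, we have $\|\psi_\theta(s,a)\|\le G$, and $\psi_\theta(s,a)$ is $B$-Lipschitz in $\theta$. Also, $\mathbf E_{s\sim d_\rho^{\pi^*}}KL(\pi^*(\cdot|s)\|\pi_{\theta_0}(\cdot|s))\le D$.

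**Assumption 2.** $L_{\nu^*}(\omega^*_\theta,\theta)\le\epsilon_{\rm bias}$ and $\|\omega_\theta^*\|\le W$.

**Assumption 3.** $\mathbf E_{\nu^*}[\psi_\theta\psi_\theta^\top]\preceq\kappa F(\theta)$ and $F(\theta)\succeq\mu_FI$, where $\mu_F=0$ is allowed.

When $\mu_F>0$, one can always take $\kappa=G^2/\mu_F$ and $W=(1-\gamma)^{-2}\mu_F^{-1/2}$. Taking traces shows that $\mu_F\le G^2/d$. The goal is
$$
J^*-\mathbf E J(\hat\theta)\le\sqrt{\epsilon_{\rm bias}}+\epsilon.\tag{2}
$$

### 4.1 Outer Loop Analysis

The first lemma adapts Lemma 3 of Mondal and Aggarwal (2024), measuring the bias in the Fisher norm $\|w\|_F^2=w^\top Fw$.

**Lemma 1.** Let Assumptions 1–3 hold. Suppose that $\|\mathbf E[\omega_k|\theta_k]-\omega^*_{\theta_k}\|_{F(\theta_k)}\le\Delta$ and $\mathbf E\|\omega_k\|^2\le V$ for all $k$. Then
$$
J^*-\mathbf EJ(\hat\theta)\le\sqrt{\epsilon_{\rm bias}}+\sqrt\kappa\,\Delta+\frac{B\eta V}{2}+\frac{D}{\eta K}.
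$$

*Proof.* Let $D_k$ be the divergence in Assumption 1, evaluated at $\theta_k$, and let $\bar\psi_k=\mathbf E_{\nu^*}\psi_{\theta_k}$. Smoothness gives
$$D_k-D_{k+1}\ge\eta\,\bar\psi_k^\top\omega_k-B\eta^2\|\omega_k\|^2/2.$$
The performance difference identity states that $J^*-J(\theta)=\mathbf E_{\nu^*}A^{\pi_\theta}/(1-\gamma)$ (Agarwal et al., 2021, Lemma 2). With Assumption 2, it gives $\bar\psi_k^\top\omega^*_{\theta_k}\ge J^*-J(\theta_k)-\sqrt{\epsilon_{\rm bias}}$. Assumption 3 gives $|\bar\psi_k^\top w|\le\sqrt\kappa\|w\|_{F(\theta_k)}$ for every $w$. Apply this to the bias, take expectations, and sum over $k$. ∎

### 4.2 Inner Loop Analysis

**Lemma 2.** Let $\bar\sigma^2=8(1-\gamma)^{-4}$ and $\sigma^2=2\bar\sigma^2+2G^2W^2$. Under Assumptions 1–3, Algorithm 1 satisfies the hypotheses of Lemma 1 with
$$
\Delta^2=G^2W^2\min\Big\{e^{-2\mu_FH/G^2},\frac1{2eH}\Big\},\qquad V=8W^2+\frac2{G^2}\min\{H\bar\sigma^2,d\sigma^2\}.
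$$

### 4.3 Lower Bound Analysis

The next two lemmas describe the logits of the hard policy class. Fix an integer $p\ge3$, and then a sufficiently large integer $m$. Constants $C,c$ depend only on $p$, while $C_m,c_m$ may also depend on $m$. We take $d$ large in terms of $p$ and $m$, and $o(1)$ refers to $d\to\infty$. The state $s$ is a standard Gaussian vector, and $\|\cdot\|_{L^2}$ is taken over $s$.

**Lemma 3.** Let $d^{1-p}\le\mu_F\le1/(d\log^3d)$. For some $d'\le4d$, there are a fixed linear function $y$ of $s\in\mathbb R^{d'}$, with unit variance, and a random family $\{\xi_\theta\}_{\theta\in\mathbb R^d}$ of linear functions of $s$. Every realization of the family has the following properties.

(a) If $\|s\|_\infty\le\Lambda:=\sqrt{8p\log d}$, then $\nabla_\theta\xi_\theta(s)$ has norm at most $1/2$ and is $1/4$-Lipschitz in $\theta$.

(b) $\mathrm{Cov}(\nabla_\theta\xi_\theta)\succeq2\mu_FI$ for all $\theta$, and $\|\xi_0\|_{L^2}\le1.1$.

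(c) For each $\theta$, either $\min_w\|w^\top\nabla_\theta\xi_\theta-y\|_{L^2}\le C/\sqrt m$, or $\|\xi_\theta-m'y\|_{L^2}\le2$ for some $m'\ge m$.

The optimal action will be $\mathrm{sign}(y)$. Part (c) then says that either the score represents the advantage or the policy is already almost optimal.

**Lemma 4.** Let $d^{1-p}\le\epsilon\le1$. Consider an oracle that, given $\theta$, draws a fresh $s$ and returns $\xi_\theta(s)$, $\nabla_\theta\xi_\theta(s)$ and a random sign. Suppose the conditional mean of the sign is a fixed function of $y(s)$, bounded in absolute value by $8\epsilon|y(s)|$. For the family of Lemma 3, any algorithm making at most $c_md/(\mu_F\epsilon^2\log^3d)$ queries outputs $\hat\theta$ with
$$\mathrm{Corr}(\xi_{\hat\theta},y)\le C/m$$
with probability $1-o(1)$.

### 4.4 Final Result

**Theorem 1 (upper bound).** Let Assumptions 1–3 hold, put $\Xi=\kappa G^2W^2/\epsilon^2$, and choose
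$$
H=\Big\lceil\min\Big\{\Xi,\ \frac{G^2}{2\mu_F}\log(1+4\Xi)\Big\}\Big\rceil,\qquad\eta=\frac{\epsilon}{2BV},\qquad K=\Big\lceil\frac{8BDV}{\epsilon^2}\Big\rceil,
$$
with $V$ as in Lemma 2. Then Algorithm 1 achieves (2) with $\mathcal O(KH/(1-\gamma))$ samples in expectation. For fixed $\gamma,G,B,D,W,\kappa$, this is $\mathcal O(H\min\{H,d\}\epsilon^{-2})$.

*Proof.* Lemma 2 gives $\sqrt\kappa\Delta\le\epsilon/2$. Each of the last two terms in Lemma 1 is at most $\epsilon/4$. ∎

**Theorem 2 (lower bound).** For each integer $p\ge3$, there is $c>0$ such that the following holds for all large $d$. Let $\gamma\in(0,1)$ and
$$
d^{1-p}\le\mu_F\le\frac1{d\log^3d},\qquad d^{1-p}\le\epsilon\le\frac1{\log d}.
$$
There is a family of two-action instances, with i.i.d. states, satisfying Assumptions 1–3 with this $\mu_F$ and
$$
G=B=1,\qquad D=3,\qquad\kappa=2,\qquad W=6\epsilon/\sqrt{\mu_F},\qquad\sqrt{\epsilon_{\rm bias}}=\epsilon/100 .
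$$
Suppose an IS-free and Hessian-free algorithm uses at most
$$
\frac{c\,d}{\mu_F\,\epsilon^2\log^3d}
$$
samples in expectation on each member. Then $J^*-\mathbf EJ(\hat\theta)\ge2\epsilon$ on some member.

For comparison, we record what a standard uniform convergence argument gives when IS is allowed.

**Proposition 1.** Let Assumptions 1–3 hold, and suppose that $P(\cdot|s,a)=\rho$ for all $(s,a)$. For fixed $|\mathcal A|,\gamma,G,B,D,W$, maximizing an IS estimate of $J$ achieves (2) with $\mathcal O(d\epsilon^{-2}\log(1/\epsilon))$ samples.

**Corollary 1.** Fix $\gamma\in(0,1)$ and $c_*>0$, and let $d\ge\epsilon^{-c_*}$. Consider all instances satisfying Assumptions 1–3 with $G=B=W=1$, $D=3$, $\kappa=2$ and $\sqrt{\epsilon_{\rm bias}}=\epsilon/100$. As $\epsilon\to0$, the minimax number of samples needed for (2) by IS-free and Hessian-free algorithms is
$$
\begin{cases}\tilde\Theta\big(d\mu_F^{-1}\epsilon^{-2}\big)&\text{if }36\epsilon^2\le\mu_F\le1/(d\log^3d),\\[2pt]
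\tilde\Theta\big(\min\{d\epsilon^{-4},\epsilon^{-6}\}\big)&\text{if }\mu_F=0.\end{cases}
$$

Since $c_*$ is arbitrary, no bound of the form $\mathrm{poly}(d)\,\epsilon^{-a}$ with $a<4$ is possible when $\mu_F=0$.

If we use only the automatic values of $W$ and $\kappa$, Theorem 1 gives $\tilde{\mathcal O}(\mu_F^{-2}\epsilon^{-2})$. Theorem 2 with $d=\tilde\Theta(1/\mu_F)$ matches this whenever $\mu_F$ and $\epsilon$ are polynomially related. Thus $\mu_F^{-2}$ is the optimal dimension-free dependence on the Fisher eigenvalue.

## 5 Conclusion

Evaluating each sample at only one parameter has a polynomial cost. For general smooth policy classes, that cost is a factor of $1/\mu_F$, and it reaches $\epsilon^{-2}$ when the Fisher matrix may degenerate. Among IS-free and Hessian-free algorithms, NPG with a short inner loop is optimal up to logarithms.

The results have limits. The lower bound treats the policy class as a black box. It also needs a positive approximation error, although any fixed constant can replace $1/100$. Exact compatibility, fixed $d$, and the optimal dependence on $1/(1-\gamma)$ remain open in this model. Proposition 1 is a statistical benchmark and makes no claim of computational efficiency.

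## A Proof of Lemma 2

We use the usual bias–variance decomposition for least squares (see Jain et al., 2018). Fix $\theta$, and write $F$ and $\omega^*$ for $F(\theta)$ and $\omega^*_\theta$. Let $\zeta=\hat A/(1-\gamma)-\psi^\top\omega^*$. By (1) and the optimality of $\omega^*$,
$$\mathbf E[\zeta\psi]=0,\qquad\mathbf E\zeta^2\le\bar\sigma^2,\qquad\mathbf E[\zeta^2\psi\psi^\top]\preceq\sigma^2F.$$
The error $e_h=\mathbf x_h-\omega^*$ satisfies
$$e_{h+1}=(I-\psi\psi^\top/G^2)e_h+\zeta\psi/G^2.$$
Hence $\mathbf Ee_H=-(I-F/G^2)^H\omega^*$. Its squared Fisher norm is at most $W^2\max_{\mu_F\le t\le G^2}te^{-2tH/G^2}\le\Delta^2$.

Split $e_h=e_h'+e_h''$, where $e'$ starts at $-\omega^*$ and omits the noise term, and $e''$ starts at $0$. Then $\|e_H'\|\le W$.

The vector $e''_h$ has mean zero and is independent of the next sample, so the cross terms in its covariance recursion vanish. Its covariance $\Sigma_h$ therefore satisfies $\mathrm{tr}\,\Sigma_{h+1}\le\mathrm{tr}\,\Sigma_h+\bar\sigma^2/G^2$. Moreover, $\Sigma_h\preceq\sigma^2I/G^2$ implies
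$$\Sigma_{h+1}\preceq\frac{\sigma^2}{G^2}\Big(I-\frac F{G^2}\Big)+\frac{\sigma^2F}{G^4}=\frac{\sigma^2}{G^2}I.$$
Thus $\mathrm{tr}\,\Sigma_H\le\min\{H\bar\sigma^2,d\sigma^2\}/G^2$. Finally, $\mathbf E\|\mathbf x_H\|^2\le2(2W)^2+2\,\mathrm{tr}\,\Sigma_H\le V$. ∎

## B Proof of Lemma 3

Symbols introduced here are local to Appendices B and C. All functions below have locally Lipschitz gradients, and Hessian bounds are meant almost everywhere. We write $\partial_w$ for the derivative along $w$. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$.

### B.1 A ladder

A ladder with $b$ rungs is specified by orthonormal vectors $v_1,\dots,v_b\in\mathbb R^n$. Put $R=100\sqrt b$. Let $\varrho:\mathbb R^n\to\mathbb R^n$ be a smooth radial $1$-Lipschitz map that is the identity on the ball of radius $2R$, has image in the ball of radius $3R$, and has second derivative at most $C/R$.

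Define $\beta$ by $\beta(0)=0$ and
$$\beta'(t)=\min\{1,\mathrm{dist}(t,[-1,1]\cup[4,\infty))\}.$$
Then $\beta(t)=2-(4-t)_+^2/2$ for $t\ge3$. For $x\in\mathbb R^n$, set
$$
t_j=\langle v_j,\varrho(x)\rangle,\qquad S=\sum_j\beta(t_j),\qquad U=\int_0^{\|x\|}\min\{(r-R)_+,2\sqrt b\}\,dr,\qquad P=S-U,
$$
$$
q_i=\sum_{j<i}(4-t_j)_+^2+(\|x\|-R)_+^2,\qquad\alpha_i=\chi\big(q_i+(|t_i|-2)_+^2\big).
$$
We call $\alpha_i$ a *switch*. The ladder is *at rest* at $x$ if $\sum_j\beta'(t_j)^2+\|\nabla U\|^2\le1/4$. It has four properties.

**(L1)** We have $|S|\le300b$, $\|\nabla S\|\le\sqrt b$, $\|\nabla U\|\le2\sqrt b$ and $\|\nabla\alpha_i\|\le C$. The Hessians of $S$, $U$ and $\alpha_i$ are at most $C$.

**(L2)** If $\alpha_i>0$, then $\|x\|<R+1$, $|t_i|<3$, and $t_j>3$ for $j<i$. Hence at most one switch is positive. Where $\alpha_i>0$,
$$P=2(i-1)-q_i/2+\sum_{j\ge i}\beta(t_j),\qquad\|\nabla q_i\|\le4\sqrt{q_i}.$$

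**(L3)** If the ladder is not at rest, then $\|\nabla P\|\ge1/4$.

**(L4)** At rest, each rung is either *empty* ($|t_j|\le3/2$) or *full* ($t_j\ge7/2$). If all rungs are full, then $P>b$ and all switches vanish near $x$. Otherwise, let $i$ be the first empty rung, and let $\Pi$ project onto the orthogonal complement of the vectors of the empty rungs. Then $\alpha_i=1$ near $x$, and
$$
\Pi\nabla P=-\tfrac12\Pi\nabla q_i,\qquad\|\tfrac12\Pi\nabla q_i\|\ge0.9\sqrt{q_i},\qquad|\partial_{v_i}q_i|\le2/R,\qquad\partial_{v_i}P\ge-1/R.
$$

Properties (L1) and (L2) follow directly from the definitions.

For (L3), if $\|x\|\ge2R$, then $\|\nabla U\|-\|\nabla S\|\ge\sqrt b$. Suppose $\|x\|<2R$. The vector $\nabla U$ is radial and vanishes unless $\|x\|>R$. Since $\beta'(t)t\le4\beta'(t)$,
$$\langle\nabla S,\nabla U\rangle\le\frac{4\sqrt b}{R}\|\nabla S\|\|\nabla U\|.$$
Therefore $\|\nabla P\|^2\ge0.96(\|\nabla S\|^2+\|\nabla U\|^2)>0.24$.

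For (L4), we have $q_i\le1/4$ and $-\frac12\nabla q_i=\sum_{j<i}\beta'(t_j)v_j-\nabla U$. The same computation gives $\|\frac12\nabla q_i\|^2\ge0.96q_i$. The projection removes only a part of $\nabla U$, of norm at most $0.04\sqrt{q_i}$. The last two bounds follow from $|\langle v_i,\nabla U\rangle|\le|t_i|/(2R)$. The remaining claims follow from (L2) and the definitions.

### B.2 A tree of ladders

Let $n=\lfloor d/(p+1)\rfloor$ and $k=d-pn$. Write $x=(x_1,\dots,x_p,z)$, with $x_h\in\mathbb R^n$ and $z\in\mathbb R^k$. Let $b_1=\lfloor c_0n/\log d\rfloor$, for a small constant $c_0$ depending only on $p$. Let $b_2=\dots=b_p\in[m^{22},b_1]$ be an integer chosen in Section B.4. Set
$$
\ell_1=1,\qquad\ell_{h+1}^2=m\,b_h\ell_h^2,\qquad M=b_p\ell_p^2,\qquad\delta=m^{-2}.
$$

Take an ordered tree with its root at level $p$ and its leaves at level $0$. Each node at level $h\ge1$ has $b_h$ children. Let $\mathcal T_h$ be the set of nodes at level $h$.

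Each $\tau\in\mathcal T_h$ with $h\ge1$ carries a ladder with $b_h$ rungs, built from an independent uniformly random orthonormal frame and evaluated at $x_h/\ell_h$. Denote its functions by $S_\tau$, $U_h$ and $P_\tau$. If $\tau'$ is its $i$th child, write $v_{\tau'},t_{\tau'},q_{\tau'},\alpha_{\tau'}$ for $v_i,t_i,q_i,\alpha_i$.

Let $\Omega_\tau$ be the product of the switches on the path from the root to $\tau$, including $\alpha_\tau$, with $\Omega_{\rm root}=1$. At each level, at most one $\Omega_\tau$ is positive.

Each node at level $1$ also carries an independent uniformly random orthonormal basis $u_1,\dots,u_k$ of $\mathbb R^k$. Each of its children $\lambda$ *owns* $m$ of these vectors, denoted $u_{\lambda,1},\dots,u_{\lambda,m}$. The owned index sets are fixed and disjoint, and $mb_1\le k/2$. Define
$$
o_\lambda=\frac{\sum_l\langle u_{\lambda,l},z\rangle^2}{1+\|z\|^2},\qquad\Gamma_\lambda=1-\chi(m^8o_\lambda),\qquad\Gamma_\tau=1-\chi(P_\tau/b_h)\quad(\tau\in\mathcal T_h,\ h\ge1).
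$$
With $U_0=\int_0^{\|z\|}\min\{(r-1)_+,1\}\,dr$, let
$$
\Phi=\sum_{h=1}^p\ell_h^2\Big[\sum_{\tau\in\mathcal T_h}\Omega_\tau S_\tau-U_h+m^{-8}\!\!\sum_{\tau\in\mathcal T_{h-1}}\!\!\Omega_\tau t_\tau\Gamma_\tau\Big]-U_0+m^2M\,\Gamma_{\rm root}.\tag{3}
$$
The small terms $t_\tau\Gamma_\tau$ reveal the next rung $v_\tau$, but only after the task at $\tau$ has been solved. At a leaf, that task is to correlate $z$ with the vectors it owns.

### B.3 The Gaussian process

For a leaf $\lambda$, let $\lambda_h$ be its ancestor at level $h$, with $\lambda_0=\lambda$. Let $i_h$ be the position of $\lambda_{h-1}$ among its siblings. Define
$$
T_\lambda=U_0+\frac12\sum_{h=1}^p\ell_h^2\,q_{\lambda_{h-1}},\qquad a_\lambda=\sum_{h=1}^p2(i_h-1)\ell_h^2\le CM.
$$
Where $\Omega_\lambda>0$, we have $\|\nabla T_\lambda\|\le C\sqrt{T_\lambda}$, and the Hessian of $T_\lambda$ is at most $C$. For $l=1,\dots,m$, put
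$$
Z_l(T)=-\int_T^\infty\chi(t/\delta-2l)\,dt,\qquad\phi_{\lambda,l}=\frac\pi2\,\Omega_\lambda\,\chi(T_\lambda/\delta-2l+1).
$$
Then $|Z_l(T_\lambda)|\le3/m$, and both $Z_l(T_\lambda)$ and $\phi_{\lambda,l}$ vanish when $T_\lambda\ge3/m$. Also,
$$
\phi_{\lambda,l}(x)>0\ \Longrightarrow\ Z_l(T_\lambda)-T_\lambda\equiv Z_l(0)\ \text{ near }x.\tag{4}
$$

The state $s$ consists of independent standard Gaussians $y_l,y_l',y_l''$ for $l\le m$, $g_j,g_j'$ for $j\le k$, and $\bar g\in\mathbb R^d$. Put $Y=\sum_ly_l$ and $y=Y/\sqrt m$. Let $\tilde y_{\lambda,l}$ be
$$mMy_l-(a_\lambda+Z_l(0))y_l',$$
normalized to unit variance. Then $\|\tilde y_{\lambda,l}-y_l\|_{L^2}\le C/m$.

Fix a node $\tau$ at level $1$, and let $z_j=\langle u_j,z\rangle$. If $u_j=u_{\lambda,l}$, put $\phi_j=\phi_{\lambda,l}$ and
$$
X_j=(g_j\cos\phi_j+\tilde y_{\lambda,l}\sin\phi_j)\sin z_j+(g_j'\cos\phi_j+y_l''\sin\phi_j)\cos z_j .
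$$
If $u_j$ is not owned, use the same formula with $\phi_j=0$. Let $X'_j$ and $X''_j$ be the partial derivatives in $z_j$ and $\phi_j$, and let $X_\tau=\sum_jX_j$. Then
$$
\nabla X_\tau=\sum_jX_j'u_j+\sum_{j:\phi_j>0}X_j''\,\nabla\phi_j,\tag{5}
$$
because a nonnegative differentiable function has zero gradient at its zeros. The key property is the following.

**(G)** At every $x$, the variables $X_j$ and $X_j'$ for all $j$, together with $X_j''$ for $\phi_j>0$, are independent standard Gaussians.

Indeed, for each $j$, these variables are orthonormal combinations of $g_j,g_j',\tilde y_{\lambda,l},y_l''$. At most one leaf has nonzero angles, so different indices $j$ use independent variables.

Finally, define
$$
f=\Phi\,Y+mM\sum_ly_l'+f^\circ+m^{-8}\langle\bar g,x\rangle,\qquad f^\circ=\sum_{\lambda\in\mathcal T_0}\Omega_\lambda\sum_lZ_l(T_\lambda)y_l+\delta\sum_{\tau\in\mathcal T_1}\Omega_\tau X_\tau .\tag{6}
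$$

### B.4 Parts (a) and (b)

For a non-root node $\tau\in\mathcal T_h$, the first two derivatives of $\Omega_\tau$ are at most $C/\ell_{h+1}$ and $C/\ell_{h+1}^2$. Those of $\Gamma_\tau$ satisfy the same bounds with $C_m$ in place of $C$. Those of $\Gamma_{\rm root}$ are at most $C/\sqrt M$ and $C/M$. By (L1) and the product rule, $\Phi$ has gradient at most $C_m\sqrt M$ and Hessian at most $C_m$.

Suppose $\|s\|_\infty\le\Lambda$. The first sum in $f^\circ$ has both derivatives at most $C_m\Lambda$. The value, gradient and Hessian of $X_\tau$ are at most $Ck\Lambda$, $C_m\sqrt k\Lambda$ and $C_m\Lambda$. The last bound holds because, apart from at most $m$ terms with nonzero angles, the Hessian is diagonal in the basis $(u_j)$.

Since $d\le Cb_1\log d$ and $b_1\le\ell_2^2\le M$, we obtain
$$\|\nabla f\|\le C_m\sqrt M\log^{3/2}d,\qquad\|\nabla^2f\|\le C_m\log^{3/2}d.$$
Set
$$
\xi_\theta=\frac{f(\varkappa\theta)}{m^{3/2}M},\qquad\varkappa=\frac{c_m\sqrt M}{\log^{3/2}d}.
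$$
Part (a) holds when $c_m$ is small. The term containing $\bar g$ gives
$$\mathrm{Cov}(\nabla_\theta\xi_\theta)\succeq\frac{c_m'}{M\log^3d}\,I.$$
Recall that $M=m^{p-1}b_1b_2^{p-1}$. Choose the largest integer $b_2$ for which the last coefficient is at least $2\mu_F$. The assumed range of $\mu_F$ ensures $m^{22}\le b_2\le b_1$ for large $d$. By maximality,
$$
M\ge c_m/(\mu_F\log^3d).\tag{7}
$$
Finally, $\Phi(0)=0$ and $\|f^\circ(0)\|_{L^2}\le1+\sqrt k=o(M)$. Hence $\|\xi_0\|_{L^2}\le1.1$, which proves (b).

### B.5 Part (c)

Fix $x$. For the first alternative, it suffices to find $w$ with
$$
\|\partial_wf-Y\|_{L^2}\le C.\tag{8}
$$
All our choices have $\|w\|\le Cm^8$, so the term containing $\bar g$ contributes at most $C$.

Descend from the root as follows. If the current node is not the root and has $\Gamma_\tau(x)=1$, stop. Otherwise, if its ladder is at rest and has an empty rung, move to the child of the first empty rung. In every other situation, stop. By (L4), each visited node has $\Omega_\tau=1$ near $x$.

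For a visited node $\tau$ at level $h\ge1$, differentiating (3) gives
$$
\nabla_{x_h}\Phi=\vartheta_h\,\ell_h^2\,\nabla_{x_h}P_\tau+\mathbf r_h,\qquad1-\tfrac1m\le\vartheta_h\le Cm^2,\qquad\|\mathbf r_h\|\le C\ell_h/m.\tag{9}
$$
The factor $\vartheta_h-1$ comes from $\Gamma_\tau$. It is nonnegative at the root and is $\mathcal O(m^{-7})$ elsewhere. The remainder comes from the terms containing a switch of a child of $\tau$. These terms have size at most $C\ell_h^2/m$ and vary on the scale $\ell_h$. If the descent moves on to $\tau'$, the remainder is exactly $\mathbf r_h=m^{-8}\ell_h\Gamma_{\tau'}v_{\tau'}$.

The descent can stop in four ways.

**Case 1: the ladder at level $h$ is not at rest.** By (L3) and (9), $\|\nabla_{x_h}\Phi\|\ge\ell_h/8$.

For a unit vector $e$ in block $h$, we claim that $\|\partial_ef^\circ\|_{L^2}\le C\ell_h$. Where $Z_l$ or an angle is nonzero, $\|\nabla T_\lambda\|\le C/\sqrt m$. The first sum in $f^\circ$ and the derivatives of the angles therefore contribute at most $C$. For $h\ge2$, the derivative of the factor $\Omega_\tau$ adds at most $C\sqrt k/\ell_h\le C\ell_h$.

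Thus $w=\nabla_{x_h}\Phi/\|\nabla_{x_h}\Phi\|^2$ satisfies (8).

**Case 2: a non-root node $\tau'\in\mathcal T_{h-1}$ has $\Gamma_{\tau'}(x)=1$.** Let $v=v_{\tau'}$, placed in block $h$. The radius $R$ of the parent's ladder is at least $m^{11}$. By (L4) and (9),
$$\partial_v\Phi\ge\ell_h(m^{-8}-Cm^2/R)\ge\ell_hm^{-8}/2.$$
The switches in block $h$ are locally constant. Hence $f^\circ$ changes along $v$ only through $T_\lambda$, and $|\partial_vT_\lambda|\le\ell_h/R$. This gives $\|\partial_vf^\circ\|_{L^2}\le C\sqrt m\,\ell_h/R$. Therefore $w=v/\partial_v\Phi$ satisfies (8).

**Case 3: the descent reaches a leaf $\lambda$ with $\Gamma_\lambda(x)<1$.** Then $o_\lambda<m^{-8}$. Write $T=T_\lambda$. Call component $l$ *rotated* if $T\le(2l-1)\delta$ and *free* if $T\ge(2l+1)\delta$. At most one component is neither.

Let $\Pi$ act as in (L4) on each block $x_h$ and as the identity on $z$. By (L4), $\|\Pi\nabla T\|^2\ge\min\{1,T\}$. Take $w=w'+w''$, where
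$$
w'=-\frac{\Pi\nabla T}{\|\Pi\nabla T\|^2}\ \text{ if }T\ge\delta,\qquad w'=0\ \text{ otherwise},\qquad w''=\delta^{-1}\sum_{l\text{ rotated}}u_{\lambda,l}.
$$
Then $\|w'\|\le m$ and $\|w''\|\le m^{5/2}$. If any component is rotated, then $\|z\|\le2$, so $\sum_l\langle u_{\lambda,l},z\rangle^2\le5m^{-8}$. Consequently,
$$\partial_wT=-\mathbf 1\{T\ge\delta\}+\mathcal O(1/m).$$

Put $\iota=\partial_w(\Phi+T)$. By (9) and (L4), $\Pi\nabla_{x_h}\Phi=-\vartheta_h\Pi\nabla_{x_h}T$. The blocks $x_h$ therefore contribute at least $-1/m$ to $\iota$. In the block $z$, only $m^{-8}t_\lambda\Gamma_\lambda$ contributes, and $\|\nabla\Gamma_\lambda\|\le Cm^4$. Hence $\iota\ge-C/m$.

Apart from the term containing $\bar g$, equations (5) and (6) give
$$
\partial_wf=\iota Y-\partial_wT\sum_l\big(1-Z_l'(T)\big)y_l+\delta\sum_j\langle u_j,w\rangle X_j'+\delta\sum_{j:\phi_j>0}X_j''\,\partial_w\phi_j .
$$
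We evaluate the last three terms in $L^2$.

- The second term is $\sum_{l\text{ free}}y_l$, up to an error of at most $C$.
- In the third term, $w'$ contributes at most $\delta m$. For a rotated component, $\phi_j=\pi/2$, so $X_j'=\tilde y_{\lambda,l}\cos z_j-y_l''\sin z_j$ is within $C/m$ of $y_l$. The third term is thus $\sum_{l\text{ rotated}}y_l$, up to an error of at most $C$.
- In the fourth term, at most one angle has a nonzero derivative, and that derivative is at most $C/\delta$.

Therefore $\|\partial_wf-(1+\iota)Y\|_{L^2}\le C$. Dividing $w$ by $1+\iota\ge1/2$ gives (8).

**Case 4: the root is at rest and all its rungs are full.** All non-root $\Omega_\tau$ vanish near $x$, and so does $f^\circ$.

If $U_0$, or some $\ell_h^2U_h$ with $h<p$, has gradient of norm at least $1$, then a multiple of that gradient satisfies (8). Otherwise, each of these functions is at most $1/2$, and $\|x\|\le C\sqrt M$. Then
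$$\Phi\ge m^2M,\qquad\|f-\Phi Y\|_{L^2}\le2m^{3/2}M.$$
Dividing by $m^{3/2}M$ gives the second alternative of (c). ∎

## C Proof of Lemma 4

By rescaling, we may assume that the oracle receives $x$ and returns $f(x)$, $\nabla f(x)$ and the sign. We treat the output as one more query. There are at most $d^{3p}$ queries.

**Truncated functions.** Call a leaf *early* if $i_h\le b_h/4$ for all $h$. The number $I$ of early leaves is at least $c_mM$. Order them from left to right.

For an early leaf $\lambda$, let $\mathcal U_\lambda$ consist of the non-root nodes on its path and their later siblings. Let $\mathcal K_\lambda$ consist of all random vectors attached to the earlier siblings of those path nodes, and to the descendants of those siblings. The collection $\mathcal K_\lambda$ grows as $\lambda$ moves to the right. Define $f_\lambda$ by replacing $t_\tau$ with $0$, for every $\tau\in\mathcal U_\lambda$, throughout the construction of $f$.

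Say that $x$ *opens* $\lambda$ if $o_\lambda(x)\ge m^{-8}/2$. Say that $x$ is *regular* for $\lambda$ if $|t_\tau(x)|<1$ for all $\tau\in\mathcal U_\lambda$.

If $x$ is regular and does not open $\lambda$, then $f=f_\lambda$ near $x$. Indeed, $\beta(t_\tau)=0$ for $\tau\in\mathcal U_\lambda$. The switches on the path do not depend on these coordinates, and the switches of later siblings vanish. Also, $\Gamma_\lambda=0$. Each internal path node has $P_\tau\le2(i_h-1)<b_h/2$, so $\Gamma_\tau=0$ as well.

**Claim.** For every $x$, the law of $(f_\lambda(x),\nabla f_\lambda(x))$ depends only on $\mathcal K_\lambda$. Its joint law with $y$ depends only on $\mathcal K_\lambda$ and $u_\lambda=(u_{\lambda,l})_{l\le m}$.

*Proof.* Let $\tau$ be the parent of $\lambda$. Let $\mathcal J$ index its basis vectors that are not owned by earlier siblings of $\lambda$. The span of these vectors is determined by $\mathcal K_\lambda$. Write
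$$f_\lambda=\bar f+\delta\,\Omega_\tau\sum_{j\in\mathcal J}X_j.$$
After truncation, the coefficients of $\bar f$, the function $\Omega_\tau$ and all the angles are determined by $\mathcal K_\lambda$. If $\Omega_\tau(x)=0$, its gradient also vanishes, and the claim follows. Assume that $\Omega_\tau(x)>0$.

The variables in (G) with $j\in\mathcal J$ are combinations of $g_j,g_j'$ with $j\in\mathcal J$, and of $\tilde y_{\lambda,l},y_l''$ with $\phi_{\lambda,l}(x)>0$. Near $x$, none of these $g_j,g_j',y_l''$ occurs in $\bar f$.

Now suppose that $\phi_{\lambda,l}(x)>0$. Then $T_\lambda<2/m$, so all truncated switches on the path equal $1$ near $x$. By (L2), $\Phi=a_\lambda-T_\lambda$ there. By (4), the part of $\bar f$ involving $y_l$ and $y_l'$ is locally equal to
$$(a_\lambda+Z_l(0))\,y_l+mM\,y_l' .$$
It has zero gradient in $x$, and it is orthogonal to $\tilde y_{\lambda,l}$ by construction.

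Hence the variables in (G) with $j\in\mathcal J$ are jointly independent of $(\bar f(x),\nabla\bar f(x))$. In (5), the sum $\sum_{j\in\mathcal J}X_j'u_j$ is a standard Gaussian vector on a known subspace, whatever its basis. This proves the first statement.

The variables with $j\in\mathcal J$ not owned by $\lambda$ are also independent of $y$ and of all the other terms. The law of their contribution depends only on the span of their basis vectors, which $\mathcal K_\lambda$ and $u_\lambda$ determine. This proves the second statement. ∎

**An ideal oracle.** The ideal oracle keeps a current early leaf, initially the first. On receiving $x$, it advances to the next early leaf for as long as $x$ opens the current one. It then answers using $f_\lambda$ for the current leaf $\lambda$. We couple it to the real oracle by using the same random vectors, states and signs. The two agree until a query is irregular or the early leaves are exhausted.

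**Irregular queries are unlikely.** Consider a query in the ideal process that is answered at $\lambda$. Condition on the history, on $\mathcal K_\lambda$, and on all the bases $(u_j)$. The vectors $v_\tau$ with $\tau\in\mathcal U_\lambda$ have not been used. Each is therefore uniform on the unit sphere of a subspace of dimension at least $n/2$.

Since $\|\varrho\|\le300\sqrt{b_1}$, concentration on the sphere gives
$$\Pr(|t_\tau|\ge1)\le2e^{-cn/b_1}\le d^{-4p}$$
when $c_0$ is small. A union bound over the queries and the at most $d$ nodes of $\mathcal U_\lambda$ shows that all queries are regular with probability $1-o(1)$.

**Each leaf takes many queries.** Condition on the history at the moment that $\lambda$ becomes current, including the pending query, and on $\mathcal K_\lambda$. By the claim, $u_\lambda$ is a uniformly random orthonormal $m$-frame in a subspace of dimension at least $k/2$.

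Let $\mathbb P$ be the joint law of $u_\lambda$ and the next $n_0$ interactions, all answered from $f_\lambda$. If the algorithm has stopped, extend it arbitrarily. Let $\mathbb Q$ be the same law with every sign replaced by a fair coin. A sign with mean $a$ has divergence at most $a^2$ from a fair coin. The chain rule and Jensen's inequality therefore give
$$KL(\mathbb P\|\mathbb Q)\le64n_0\epsilon^2 .$$

Under $\mathbb Q$, the queries are independent of $u_\lambda$, by the first statement of the claim. Let $\mathcal E$ be the event that one of the first $n_0+1$ queries opens $\lambda$. Concentration on the sphere gives
$$\mathbb Q(\mathcal E)\le2m(n_0+1)e^{-2c_mk}\le e^{-c_mk}$$
whenever $n_0\le d^{3p}$. By data processing,
$$
\mathbb P(\mathcal E)\le\frac{KL(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal E))}\le\frac12
$$
for $n_0=\lfloor c_m'd/\epsilon^2\rfloor$ with $c_m'$ small.

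Thus, given the past, each early leaf remains current for at least $n_0$ queries with probability at least $1/2$. By Azuma's inequality, exhausting the early leaves takes at least $In_0/4$ queries with probability $1-o(1)$. By (7),
$$\frac{In_0}4\ge\frac{c_md}{\mu_F\epsilon^2\log^3d}.$$

**The output.** Below this budget, the real and ideal processes agree with probability $1-o(1)$, and the output is regular for some early leaf. There $\Gamma_{\rm root}=0$, so $\Phi\le CM$.

The covariances of $f^\circ$ with $y$ and with $m^{-1/2}\sum_ly'_l$ are at most $1$ in absolute value. Hence
$$\mathrm{Cov}(f,y)\le C\sqrt m\,M,\qquad\|f\|_{L^2}\ge m^{3/2}M-1.$$
The correlation is therefore at most $C/m$. ∎

## D Proof of Theorem 2

**The instances.** Each realization in Lemma 3 defines one instance. States are i.i.d. standard Gaussian vectors, the actions are $\pm1$, and $\theta_0=0$. Call $s$ *good* if $\|s\|_\infty\le\Lambda$. On good states, set
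$$
\pi_\theta(a|s)\propto e^{a\xi_\theta(s)},\qquad r(s,a)=\tfrac12+4(1-\gamma)\epsilon\,a\,y(s).
$$
On other states, the policy is uniform and $r=1/2$. Rewards are Bernoulli. Their means lie in $[0,1]$ for large $d$, since $|y|\le\sqrt m\Lambda$ on good states and $\epsilon\le1/\log d$.

The policy $\pi^*(s)=\mathrm{sign}(y(s))$ is optimal. On good states,
$$
\psi_\theta=(a-\tanh\xi_\theta)\nabla_\theta\xi_\theta,\qquad\frac{A^{\pi_\theta}}{1-\gamma}=4\epsilon(a-\tanh\xi_\theta)\,y,\tag{10}
$$
and both vanish on other states.

**The assumptions.** We use two facts. First, the average of $(a-\tanh\xi_\theta)^2$ over a uniform action lies in $[1,2]$. Second, by the symmetry of the cube, restricting to good states retains at least half the second moment of every linear function of $s$.

Lemma 3(a) gives $G=B=1$. Lemma 3(b) gives $F(\theta)\succeq\mu_FI$, and it bounds the initial divergence by $\log2+2\mathbf E|\xi_0|\le3$. Since $\nu^*\le2\nu_\theta$, we may take $\kappa=2$. Moreover,
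$$\mu_F\|\omega_\theta^*\|^2\le L_{\nu_\theta}(0,\theta)\le32\epsilon^2,$$
which gives the stated $W$.

It remains to bound the transferred error. Under the first alternative of Lemma 3(c), equation (10) gives
$$L_{\nu^*}(\omega^*_\theta,\theta)\le2L_{\nu_\theta}(\omega^*_\theta,\theta)\le C\epsilon^2/m.$$
Under the second alternative, let $e=4\epsilon y-\omega_\theta^{*\top}\nabla_\theta\xi_\theta$. This variable is Gaussian, with $\mathbf Ee^2\le2L_{\nu_\theta}(\omega_\theta^*,\theta)\le64\epsilon^2$. By the Cauchy–Schwarz inequality,
$$
L_{\nu^*}(\omega^*_\theta,\theta)\le64\sqrt3\,\epsilon^2\,\Big(\mathbf E\big[(\mathrm{sign}(y)-\tanh\xi_\theta)^4\big]\Big)^{1/2}.
$$
The last factor tends to zero uniformly as $m\to\infty$, because $\|\xi_\theta-m'y\|_{L^2}\le2$ with $m'\ge m$. Fix $m$ so large that both bounds are at most $(\epsilon/100)^2$.

**The reduction.** Let $N$ be the algorithm's expected sample budget, and stop it after $10N$ samples. This changes its output with probability at most $1/10$. The probability that any of these states is not good is at most $10N\cdot8d^{1-4p}=o(1)$.

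Use the oracle of Lemma 4 with a sign $\varsigma$ whose conditional mean is $8(1-\gamma)\epsilon y$, clipped to $[-1,1]$. On a good state, one query simulates one step of Definition 1. The probabilities and scores are functions of $(\xi_\theta,\nabla_\theta\xi_\theta)$, and $(1+a\varsigma)/2$ has the law of the reward.

If $c$ is small, Lemma 4 therefore gives $\mathrm{Corr}(\xi_{\hat\theta},y)\le C/m$ with probability at least $0.9-o(1)$. On this event, joint Gaussianity gives $\mathbf E_s[y\tanh\xi_{\hat\theta}]\le C/m$. Hence
$$
J^*-J(\hat\theta)=4\epsilon\,\mathbf E_s\big[(|y|-y\tanh\xi_{\hat\theta})\mathbf 1\{s\text{ good}\}\big]\ge4\epsilon\Big(\sqrt{2/\pi}-C/m-o(1)\Big)\ge3\epsilon .
$$
The gap is always nonnegative, so its average over the random instance is at least $2\epsilon$. Some member of the family attains at least this average. ∎

## E Proofs of Proposition 1 and Corollary 1

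*Proposition 1.* Apply Lemma 1 to the exact directions $\omega_k=\omega^*_{\theta_k}$, with $\Delta=0$, $V=W^2$, and $\eta,K$ as in Theorem 1. It shows that some parameter within distance $K\eta W=\mathcal O(1/\epsilon)$ of $\theta_0$ has gap at most $\sqrt{\epsilon_{\rm bias}}+\epsilon/2$.

Since the states are i.i.d., $J$ is $G/(1-\gamma)$-Lipschitz. That ball therefore has a net $\mathcal N$, with $\log|\mathcal N|=\mathcal O(d\log(1/\epsilon))$, that loses at most $\epsilon/4$ in value.

Draw $N$ samples $(s_i,a_i,r_i)$ with uniform actions, and maximize
$$\hat J(\theta)=\frac{|\mathcal A|}{(1-\gamma)N}\sum_{i=1}^N\pi_\theta(a_i|s_i)\,r_i$$
over $\mathcal N$. This estimate is unbiased and averages bounded terms. Hoeffding's inequality gives $\mathbf E\max_{\mathcal N}|\hat J-J|\le\epsilon/8$ for $N=\mathcal O(\epsilon^{-2}\log|\mathcal N|)$. Adding the errors proves (2). ∎

*Corollary 1.* Both upper bounds follow from Theorem 1. For the lower bounds, choose $p$ large in terms of $c_*$.

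In the first regime, $6\epsilon/\sqrt{\mu_F}\le1$, so Theorem 2 applies directly. In the second, apply Theorem 2 with eigenvalue bound $36\epsilon^2$ in dimension
$$d_0=\min\big\{d,\lfloor\epsilon^{-2}/\log^4(1/\epsilon)\rfloor\big\},$$
and add $d-d_0$ parameters on which the policy does not depend. The assumptions continue to hold with $\mu_F=0$, and the lower bound is $\tilde\Omega(d_0\epsilon^{-4})$. In both regimes, a gap of $2\epsilon$ violates (2). ∎
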